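# Sharp limits on cooling and fault tolerance for local serial dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ variables that are updated one at a time by a fixed random rule, under uniform noise of non-increasing strength $\epsilon_n$. Every such dynamics is weakly ergodic when $\sum_n\epsilon_n^{\lceil N/2\rceil}=\infty$. We construct a nearest-neighbour rule on an open chain, with an alphabet independent of $N$, for which this condition is also necessary. We then turn to translation-invariant finite-range rules with two absorbing constant configurations, on a torus of side $L$ in any dimension. The largest fraction of faults that such a rule can undo is summable over the values of the iterated logarithm $\log^*L$. Conversely, every summable profile satisfying a mild computability condition is attained up to a constant. Hence, for all large $L$, undoing order $N/\log^*N$ faults is impossible, while $N/(\log^*N)^{1+\delta}$ is possible. A rule in the same class that uses the noise to start its repairs is nevertheless non-ergodic on large tori whenever $\sum_n\epsilon_n^{cN}<\infty$, for a constant $c>0$.

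## 1. Introduction

A finite stochastic system whose noise is removed too quickly may remember its initial condition forever. For simulated annealing, the admissible speed is controlled by the energy barriers [9, 11]. Gielis and Maes [10] treated serial dynamics that need not have an energy function. They proved weak ergodicity for $N$ variables when the noise decays like $n^{-\alpha}$ with $\alpha<1/N$, and they tested the optimality of this result on a single variable.

Their argument does not use locality, and one might expect local dynamics to allow much faster cooling. For the heat bath dynamics of a chain with bounded finite-range interactions this is so. One configuration can be turned into another by moving a single domain wall, so the relevant barrier is bounded and $\alpha$ can be chosen independently of $N$. We ask what is left of this advantage without detailed balance.

The question leads to counting the faults that a local rule can undo. For Toom's rule [17] on a square torus this number is less than $\sqrt N$. Levin [14] showed that the Gács–Kurdyumov–Levin automaton on a ring removes a fractional power of $N$ initial errors. Fractional powers also appear in the guarantees for Cirel'son's automaton [2, 5]. Paletta *et al* [16] compare their local decoders with the value $(N+1)/2$ of a global majority vote, and find sublinear growth caused by fractal error patterns. Distributed protocols can restore a bit after a minority of the sites is corrupted, using local memory that grows with $N$ [12]. Finally, Gács [8] built an asynchronous one-dimensional memory that works at fixed noise in infinite volume. That harder problem is not addressed here: as in [10], the noise vanishes at fixed $N$.

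We find that on an open chain locality gives no advantage at all. One nearest-neighbour rule is exactly as hard to cool as the worst non-local rule, and it undoes any number of faults below $N/2$, wherever and whenever they occur. On a torus, a translation-invariant finite-range rule that stores a bit in two constant configurations undoes only $o(N)$ faults. The unavoidable loss is extremely small, and we identify it by a convergence test for a series. We know of no earlier version of either sharp statement.

Section 2 contains the definitions and theorems. The three rules that we need are described in section 3. Section 4 gives the inequality behind the upper bound on the torus, and section 5 the proofs. Three supporting lemmas are in the appendix.

## 2. Definitions and main results

There are $N$ sites, each with a state in a set $\Omega_0$ of $M$ elements, and $\Omega=\Omega_0^N$. We write $\eta^{i,\xi}$ for the configuration $\eta$ with its $i$th state replaced by $\xi$. A *rule* is a family of probability distributions $g^{(i)}(\cdot|\eta)$ on $\Omega_0$. At time $n$ a site $i$ is chosen uniformly and updated according to

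$$p_n^{(i)}(\eta^{i,\xi}|\eta)=(1-\epsilon_n)\,g^{(i)}(\xi|\eta)+\frac{\epsilon_n}{M},\qquad \tfrac12\ge\epsilon_1\ge\epsilon_2\ge\dots>0. \tag{1}$$

Thus a *noise event* happens with probability $\epsilon_n$, and it makes the new state uniform. Example 1 of [10] has this form. The parameter $q_{\beta_n}$ of that paper satisfies $1-q_{\beta_n}\ge\epsilon_n$.

Let $P^{n_0,n}(\cdot|\eta)$ be the law at time $n$ given the configuration $\eta$ at time $n_0$, and let var denote total variation distance.

**Definition 1.** *The dynamics is weakly ergodic if* $\mathrm{var}(P^{n_0,n}(\cdot|\eta),P^{n_0,n}(\cdot|\eta'))\to0$ *as $n\uparrow\infty$, for all $n_0,\eta,\eta'$.*

A *path* is a finite sequence of steps $\eta\to\eta^{i,\xi}$, each labelled as a move or as a fault. A *move* must have $g^{(i)}(\xi|\eta)>0$, while a *fault* is arbitrary. A path without faults is *free*. The next notion is due to Ellison [7].

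**Definition 2.** *The radius $R(\mathcal A)$ of a set $\mathcal A\subset\Omega$ is the supremum of the integers $R$ with this property: every configuration reached from $\mathcal A$ with fewer than $R$ faults has a free path to $\mathcal A$.*

Our starting point is an elementary bound, obtained by the usual contraction argument (see, for instance, [15]).

**Theorem 1.** *For every rule, the dynamics (1) is weakly ergodic when*

$$\sum_n\epsilon_n^{\lceil N/2\rceil}=\infty. \tag{2}$$

For $\epsilon_n\sim n^{-\alpha}$ this allows $\alpha\le1/\lceil N/2\rceil$. No further improvement is possible, even in one dimension.

**Theorem 2.** *There is a nearest-neighbour rule on the open chain $\{1,\dots,N\}$, $N\ge2$, for which (1) is weakly ergodic if and only if (2) holds. Its alphabet and its local prescriptions (one for the interior and one for each end) do not depend on $N$. It has two sets of radius at least $\lceil N/2\rceil$ with no free path from one to the other.*

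Next we remove the boundary. Fix $d\ge1$. A rule has range $r\ge1$ if $g^{(i)}$ depends only on the sites within distance $r$ of $i$ in the maximum norm.

**Definition 3.** *A homogeneous memory is a translation-invariant rule of finite range $r$ on $\mathbb Z^d$, with a finite alphabet and two states $a\ne b$, such that no move changes the constant configurations $\underline a$ and $\underline b$. On the torus of side $L>2r$, with $N=L^d$ sites, $R(L)$ denotes the smaller of the radii of $\{\underline a\}$ and $\{\underline b\}$.*

Put $t_0=1$, $t_j=2^{t_{j-1}}$ and $\log^*L=\min\{j:t_j\ge L\}$.

**Theorem 3.** *Every homogeneous memory satisfies*

$$\sum_j\ \max_{L>2r:\ \log^*L=j}\ \frac{R(L)}{L^d}<\infty, \tag{3}$$

*where an empty maximum is zero.*

**Theorem 4.** *Let $m_1,m_2,\dots$ be positive integers with $\sum_j1/m_j<\infty$. Suppose that $m_j$ can be computed from $j$ in space $O(t_{j-1})$, output included. Then in every dimension there is a homogeneous memory of range 1 such that, for all large $L$,*

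$$\frac{R(L)}{L^d}\ge\frac{1}{2(d+2)3^d\,m_{\log^*L}}. \tag{4}$$

By (3), no homogeneous memory has $R(L)\ge cN/\log^*N$ for all large $L$ with $c>0$. Taking $m_j=j\lceil\log_2(j+1)\rceil^2$ in (4) gives one that eventually exceeds $N/(\log^*N)^{1+\delta}$ for every $\delta>0$.

One might infer from theorem 3 that homogeneous memories can always be cooled with $\alpha N\to\infty$. This is false.

**Theorem 5.** *In every dimension there is a homogeneous memory such that, for all large $L$, the dynamics (1) is not weakly ergodic when*

$$\sum_n\epsilon_n^{N/(16d+36)}<\infty. \tag{5}$$

So the order $1/N$ found in [10] remains optimal for homogeneous memories, although the radius can never account for it.

**Remark 1.** It matters that the noise can produce every state. Suppose that a site takes the maximum of its own bit and those of its neighbours, and that the noise writes only zeros. Then $N$ faults are needed to destroy the ones, for the trivial reason that zeros never have to be defended. Under (1) both stored values are attacked.

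**Remark 2.** The invariant distribution of (1) at constant noise $\epsilon$ is a bounded rational function of $\epsilon$. It therefore has finite variation along $(\epsilon_n)$, and weak ergodicity implies strong ergodicity [1]. Theorems 1, 2 and 5 thus hold for both notions.

**Remark 3.** Our rules are random, have large alphabets and repair slowly. We make no claim about fixed noise and $N\uparrow\infty$. Theorem 3 concerns serial updating and constant stored configurations. The constants in (4) and (5) are not optimized.

## 3. Three local rules

We specify a rule by listing its moves. The distribution $g^{(i)}(\cdot|\eta)$ is uniform on the states that these moves can produce, together with the present state.

We use *shared registers*, a familiar device in distributed computing (compare [6]). The content of such a register is a sum, in a finite cyclic group, of shares stored at several sites. Any of these sites that sees all the shares can give the register any value by changing its own share. A fault affects only the registers in which the faulty site has a share.

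**Example 1.** Bond $i$ joins sites $i$ and $i+1$ of the chain. For each $s\in\{0,1\}$ it has a slot for one *$s$-token* and a slot for one *$s$-vote*. These four bits are registers shared by its two endpoints. Bonds $0$ and $N$ are stored entirely at sites $1$ and $N$.

Site $i$ also has a bit $\omega_i$ and counters $u_i^0,u_i^1,v_i^0,v_i^1\in\{0,\dots,12\}$. A last counter $J\in\{-12,\dots,12\}$ is used only at site $N$. The moves are as follows, and a move that would put something into an occupied slot is forbidden.

- (a) Site 1 puts a 0-token and a 1-token on bond 0.
- (b) Site $i$ takes an $s$-token from bond $i-1$. It adds to $u_i^s$ the weight 2 if $\omega_i=s$, and the weight 1 otherwise. If the result is at least 13, it subtracts 13 and puts an $s$-token on bond $i$.
- (c) Site $N$ takes a token from bond $N$, and adds to $J$ the value $+1$ for a 1-token or $-1$ for a 0-token. If $J$ reaches $13$ or $-13$, it is reset to 0 and a 1-vote or a 0-vote, respectively, is put on bond $N$. We call this a *verdict*.
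- (d) Site $i$ takes an $s$-vote from bond $i$ and adds 1 to $v_i^s$. If the result is 13, it resets the counter, sets $\omega_i=s$ and puts an $s$-vote on bond $i-1$.
- (e) A site empties an adjacent vote slot or resets one of its counters $v_i^s$.

The two token streams act as gear trains driven by one motor. At the right end their speeds have the ratio $2^{k}/2^{N-k}$, where $k$ is the number of ones, so the verdicts follow the majority. The division by 13 at every site damps false signals, as in graph pebbling [4].

On the torus the majority will be measured by mobile Turing machines. A *machine* has a tape laid along a directed path $z_1,\dots,z_k$ in $\mathbb Z^d$, meaning that each $z_{p+1}-z_p$ is one of the unit vectors $\mathbf e_1,\dots,\mathbf e_d$. Its head reads a tape symbol, which includes the directions of the adjacent tape cells, and the data of the site underneath.

In one step, possibly non-deterministic, the head rewrites the symbol. It then goes to an adjacent tape cell, or to a new empty cell that prolongs the path. An end cell may be given up when the head leaves it. A machine is born with one cell, and it may finish by writing one data bit and disappearing.

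A machine can crawl: it adds a cell at one end, shifts its inscription, and gives up the other end. It records in binary the positions of its ends relative to its birthplace. To visit a site $y$, it crawls backwards until its rear is at most $y-(k,\dots,k)$ in each coordinate, and then forwards until its front is at $y$. A computation that uses space $s$ and consults sites within distance $2^{O(s)}$ therefore needs a tape of length $O(s)$. By enlarging the tape alphabet, this length can be reduced to any fixed positive multiple of $s$, for large $s$.

To run machines inside a rule, let each site carry its data and be either *asleep* or *awake*. Only awake sites have shares. *Cell* $x$ is a register shared by $x,x+\mathbf e_1,\dots,x+\mathbf e_d$, and it counts as blank if any of them is asleep. Thus a site controls $d+1$ cells, which it can read within range 1, and any two adjacent cells have a common controller. A cell is blank, or holds a symbol and a head state, or holds a symbol and an arrow to an adjacent cell. Arrows towards the head are a standard way to embed Turing machines in lattice models.

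- (i) A site may fall asleep. It may wake up, choosing shares that keep its cells blank, unless its neighbourhood is identically $a$ or identically $b$. Here $a$ and $b$ are the sleeping states with all data 0 and all data 1.
- (ii) Site $x$ may put a newborn head in cell $x$.
- (iii) A head may make a step of the machine from $x$ to $y$, leaving in $x$ its symbol and an arrow to $y$. If the step is to an old tape cell, then $y$ must hold an arrow to $x$. If it is to a new cell, the content of $y$ is overwritten.
- (iv) A finishing head at $x$ writes its bit at site $x$, and its cell becomes blank.

Moves (ii)–(iv) require the sites sharing the cells concerned to be awake. Any machine program gives a homogeneous memory in this way. Many heads may be present and may overwrite each other's tapes. Lemma A3 shows that this can stop a computation but cannot falsify it, and that a fault falsifies at most $d+1$ computations.

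**Example 2.** The data of site $x$ is one bit $\omega_x$. Choose $j_0\ge1$ with $\sum_{j\ge j_0}1/m_j\le\frac12$. A machine born at $x$ chooses $s\in\{0,1\}$ and a *level* $j\ge j_0$. It reads each bit in $x+[-t_j,t_j]^d$ once. If at most $t_j^d/m_j$ readings differ from $s$, it writes $s$ at $x$.

This takes space $O(t_{j-1})$, so we may assume that for large $j$ the tape has at most $t_{j-1}$ cells. The window is a subset of $\mathbb Z^d$ and may wrap around the torus many times.

**Example 3.** Put $\rho=d+2$. The bit $\omega_x$ is now the majority of $2\rho+1$ copies, one stored at each site $x+k\mathbf e_1$ with $|k|\le\rho$. An extra move replaces a copy by this majority. The range is $2\rho$.

Each site also has a *charge* in $\{0,\dots,\rho+2\}$, which is zero during sleep and on waking. A birth at $x$ requires a charge of at least 2 at $x$ and lowers it by one. Only faults can create charge.

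A machine born at $x$ inspects $x+\mathbf e_1,x+2\mathbf e_1,\dots$ until it finds a charged site $x+\ell\mathbf e_1$. It then reads the bits in $x+[0,\ell)^d$. If a value has a strict majority, it writes this value into one copy of $\omega_x$, chosen freely. This needs a tape of length $O(\log(\ell+1))$.

## 4. An unrolling argument

A repair on a small torus can be replayed on a large periodic pattern. This observation is used in the impossibility proofs for density classification [3, 13]. We apply it to the cost per site of converting one phase into the other. Whatever fraction of faults the rule undoes at one scale is deducted from this cost at a much larger scale.

Fix a homogeneous memory. Let $c_{ab}(k)$ be the least number of faults in a path that turns a cube of side $k$ from all $a$ into all $b$. Only sites of the cube may change, and moves are allowed only at sites whose whole neighbourhood lies in the cube. Such a path is valid whatever surrounds the cube. Define

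$$\gamma_{ab}(K)=\min_{1\le k\le K}\frac{c_{ab}(k)}{k^d}\in(0,1].$$

Define $\gamma_{ba}$ in the same way, and put $\Gamma=\gamma_{ab}+\gamma_{ba}$. These functions are non-increasing.

**Lemma 1.** *With $C=2d+1+2dr$,*

$$\frac{R(L)}{N}\le\Gamma(\sqrt L)-\Gamma(LM^N)+\frac{C}{\sqrt L}. \tag{6}$$

**Proof.** By symmetry assume $\gamma:=\gamma_{ab}(\sqrt L)\ge\gamma_{ba}(\sqrt L)$. Write $R=R(L)$ and $\Delta=dN/\sqrt L$. We may assume $R>\Delta$, since otherwise (6) is immediate.

A box $B$ with sides at most $L$ can be converted from $a$ to $b$, or from $b$ to $a$, with at most

$$\gamma|B|+\Delta \tag{7}$$

faults. Indeed, pack it with cubes of the optimal side and use one fault on each of the at most $\Delta$ remaining sites. Since $\underline a$ has no free path to $\underline b$, this gives $R\le\gamma N+\Delta$.

Set $\ell=\lceil(R-\Delta)/(\gamma L^{d-1})\rceil-1$. Then $0\le\ell<L$ and

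$$R-\Delta-L^{d-1}\le\gamma\ell L^{d-1}<R-\Delta. \tag{8}$$

Let $\zeta$ be the configuration on the torus that equals $a$ on a slab of thickness $\ell$ and $b$ elsewhere. By (7) and (8), it is reached from $\underline b$ with fewer than $R$ faults. So there is a free path $\zeta=\zeta_0,\dots,\zeta_T=\underline b$. After removing loops, $T<M^N$.

Now take a cube of side $k=LM^N$ filled with $a$, and divide it into cubes of side $L$. Write $\zeta$ in each of them by converting the complement of the slab. By (7) and (8), the cost per small cube is at most

$$\gamma(N-\ell L^{d-1})+\Delta\le\gamma N-R+2\Delta+L^{d-1}.$$

Let $B_t$ be the set of sites at distance more than $rt$ from the complement of the large cube. For $t=1,\dots,T$, perform the $t$th move of the free path at all periodic copies of its site in $B_t$, one after another. Their neighbourhoods lie in $B_{t-1}$, and the copies do not see each other because $L>r$. By induction these are legal moves, and after round $t$ the configuration agrees on $B_t$ with the periodic extension of $\zeta_t$.

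At the end $B_T$ is filled with $b$. At most $2drTk^{d-1}$ further faults convert the rest. Therefore

$$\gamma_{ab}(k)\le\gamma-\frac RN+\frac{2d}{\sqrt L}+\frac{1+2dr}{L}.$$

Since $\gamma_{ba}(k)\le\gamma_{ba}(\sqrt L)$, this implies (6). □

## 5. Proofs

**Proof of theorem 1.** Put $H=\lceil N/2\rceil$. Given $\eta$ and $\eta'$, let $\zeta$ agree with $\eta'$ on the first $H$ sites and with $\eta$ elsewhere. It is reached from $\eta$ by noise events at the first $H$ sites, and from $\eta'$ by noise events at the last $H$ sites. Both $P^{n-H,n}(\zeta|\eta)$ and $P^{n-H,n}(\zeta|\eta')$ are thus at least $(\epsilon_n/(NM))^H$. Multiplying the contraction coefficients of successive blocks, we obtain

$$\mathrm{var}\big(P^{n_0,n}(\cdot|\eta),P^{n_0,n}(\cdot|\eta')\big)\le\exp\Big(-(NM)^{-H}\sum_{k=1}^{\lfloor(n-n_0)/H\rfloor}\epsilon_{n_0+kH}^H\Big).$$

The sum diverges by (2) and monotonicity. □

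**Proof of theorem 2.** We use example 1. Let $\mathcal A_0$ be the set of configurations with all $\omega_i=0$, all $v_i^1=0$, $J=0$ and no 1-votes. Define $\mathcal A_1$ by exchanging the two values. We first prove the following claim.

*Along a path from $\mathcal A_0$ with $F<N/2$ faults, at most $F$ sites ever have bit 1.*

We use induction on the length of the path. Thus we may assume that fewer than $N/2$ sites have had bit 1 before its last step. Let $f_i$ be the number of faults at $i$, and put $h_i=(f_i-1)^+$. Then $E=\sum_ih_i$ counts the *repeated* faults, those at a site that was hit before.

Cut the path after every verdict. Each piece starts with $J=0$. Consider a piece that ends in a 1-verdict and has no fault at site $N$. In it, the moves (c) take exactly 13 more 1-tokens than 0-tokens. By lemma A2, some site is hit twice in this piece. So every piece ending in a 1-verdict contains a repeated fault or the first fault at $N$. The number $W_{N+1}$ of 1-verdicts is therefore at most $E+1$.

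Let $W_i$ be the number of 1-votes emitted by site $i$ in moves (d), and put $f_{N+1}=0$. Site $i$ takes at most $W_{i+1}+f_i+f_{i+1}$ such votes from bond $i$, and faults add at most $12f_i$ to $v_i^1$. Hence

$$13W_i\le W_{i+1}+f_{i+1}+13f_i.$$

For $w_i=(W_i-f_i)^+$ this gives

$$13w_i\le w_{i+1}+2h_{i+1}+2\quad(i<N),\qquad 13w_N\le E+1.$$

The $w_i$ are non-negative integers. Treating $w_i=0$ and $w_i\ge1$ separately, we get

$$11w_i\le w_{i+1}+2h_{i+1}\quad(i<N),\qquad 11w_N\le E.$$

Summation yields $10\sum_iw_i\le3E$. A site that ever has bit 1 has $f_i\ge1$ or $w_i\ge1$. There are $F-E$ sites of the first kind and at most $E$ of the second. This proves the claim.

Next, every configuration with fewer than $N/2$ ones has a free path to $\mathcal A_0$. Empty all vote slots, and then repeat the first applicable instruction below.

1. If there is a vote, discard it when it is a 1-vote or lies on bond 0. Otherwise apply (d) to it.
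2. If there is a token, apply (b) or (c) to a rightmost one.
3. Apply (a).

None of these moves is blocked, and no bit changes to 1. Tokens and votes travel in one direction only, so (a) is applied infinitely often. By lemma A2, the excess of 0-tokens over 1-tokens taken in moves (c) tends to infinity. Since $J$ is bounded, there are infinitely many 0-verdicts. Consequently every site emits 0-votes, and all bits become 0. Stop at the next verdict, and clear the 1-votes and the counters $v_i^1$ by (e). The resulting configuration is in $\mathcal A_0$.

Thus $R(\mathcal A_0)\ge\lceil N/2\rceil$, and by symmetry the same holds for $\mathcal A_1$. The configurations reached from these two sets with fewer than $\lceil N/2\rceil$ faults have opposite strict majorities. If (2) fails, lemma A1 shows that a dynamics started late enough in either set keeps its majority forever with probability at least $3/4$. This excludes weak ergodicity. The converse is theorem 1. □

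**Proof of theorem 3.** If $\log^*L=j$ and $j$ is large, then $\sqrt L\ge t_{j-2}$ and $LM^{L^d}\le t_{j+2}$. By lemma 1, the $j$th term of (3) is at most

$$\Gamma(t_{j-2})-\Gamma(t_{j+2})+C/t_{j-2}.$$

The differences telescope, $\Gamma$ is bounded, and $\sum_j1/t_j<\infty$. Each of the finitely many other terms is at most 1. □

**Proof of theorem 4.** We use example 2. Consider a path from $\underline a$ with $F$ faults. Let $S$ be the set of sites that ever have bit 1, and classify them by the cause of their first 1. For $j\ge j_0$, let $S_j$ contain those written by a sound head of level $j$, in the sense of lemma A3. All remaining sites are due to a fault or to an unsound head. By that lemma there are at most $(d+2)F$ of them.

We claim that

$$|S_j|\le|S|/m_j. \tag{9}$$

Extend the sets periodically to $\mathbb Z^d$, and let $B$ be a cube of side $t_j$ that meets $S_j$. Consider the earliest step at which a site $x\in S_j\cap B$ gets its first 1. Let $v$ be the number of sites of $B$ that have never had bit 1 before this step. The window around $x$ contains $B$, so the test passed by the head implies $v\le|B|/m_j$.

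All $k=|S_j\cap B|$ sites of $S_j\cap B$ are among these $v$ sites. Hence

$$\frac{|S_j\cap B|}{|S\cap B|}\le\frac{k}{|B|-v+k}\le\frac{v}{|B|}\le\frac1{m_j}.$$

So $|S_j\cap B|\le|S\cap B|/m_j$ for every cube of side $t_j$. Sum this over the translates of one cube by the vectors in $[0,L)^d$. Each site of the torus is counted $t_j^d$ times, and (9) follows.

By the choice of $j_0$ we have $|S|\le(d+2)F+\frac12|S|$, that is,

$$|S|\le2(d+2)F. \tag{10}$$

Now let $L$ be large and $j=\log^*L$, so that $t_{j-1}<L\le t_j$. Suppose $F\le L^d/(2(d+2)3^dm_j)$. A window of level $j$ covers each site of the torus at most $\lceil(2t_j+1)/L\rceil^d\le(3t_j/L)^d$ times. By (10), at the end of the path every such window contains at most $t_j^d/m_j$ ones.

In particular the final configuration is not $\underline b$. If it is not $\underline a$, wake all sites. The tape of level $j$ has fewer than $L$ cells. By lemma A3 we can therefore run machines with $s=0$, one at a time, and erase every 1. Putting all sites to sleep gives $\underline a$. The same argument applies to $\underline b$, which proves (4). □

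**Proof of theorem 5.** We use example 3. Call a configuration *quiet* if it has no heads and no charges, and all copies of each bit agree. Moves preserve quietness and do not change the bits of a quiet configuration. Every configuration has a free path to a quiet one: put all sites to sleep and repair the copies.

An *episode* starts with a fault in a quiet configuration and ends as soon as the configuration is quiet again. Suppose that it starts with $k<N/2$ bits equal to 1. Put $\kappa=4d+9$. We need three facts.

(I) *After $F$ faults of the episode there are at most $k+\kappa F$ ones.* Bits change only through faults and writing heads. A fault touches copies of $2\rho+1$ bits, creates at most $d+1$ heads, and pays for at most $\rho+1$ births. Each head writes at most once. The three numbers add up to $\kappa$.

(II) *As long as there has been only one fault, every bit that was initially 0 remains 0.* Suppose this is true up to some step. Only the faulty site can be charged, and all births take place there. A sound head that writes has therefore found a multiple of $L$ for $\ell$. It has read every site of the torus equally often, so it writes 0. Repairs of a zero bit also write 0. The copies of such a bit thus receive a 1 at most once from the fault and at most $d+1$ times from unsound heads. These are at most $\rho$ of its $2\rho+1$ copies, so the bit is still 0 after the next step.

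(III) *If $k>0$, some episode with one fault ends with $k-1$ ones.* Choose $x$ with $\omega_x=1$. Let the fault make $x$ awake with charge $\rho+2$, leaving its copies unchanged. Wake all sites. Run $\rho+1$ machines in succession, writing 0 into different copies of $\omega_x$. Their tapes fit when $L$ is large. Finally put all sites to sleep and repair the copies.

We apply lemma A1, with $\mathcal Q$ the set of quiet configurations, $\mathcal A$ the set of quiet configurations without ones, and $R=\lceil N/(4\kappa)\rceil$. The counted faults are then all faults except the first of each episode. An episode with $F\ge2$ faults has at least $F/2$ counted ones. By (I), (II) and induction over episodes, every configuration in the set $D$ of that lemma has at most $2\kappa(R-1)<N/2$ ones.

It remains to check hypothesis (A1). A step from $\mathcal A$ is never counted, so it suffices to start in $D\setminus\mathcal A$ at time $n$. Stop the dynamics at the first counted noise event or visit to $\mathcal A$. Divide the time before stopping into trials, each consisting of a wait until the configuration is quiet, followed by $N$ episodes.

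The noiseless dynamics becomes quiet in mean time at most some $T_0$, from any configuration. So a trial contains a counted noise event with conditional probability at most $(N+1)T_0\epsilon_n$.

Given that an episode begins, it is as in (III) with conditional probability at least some $p>0$ that does not depend on time. Indeed, the required first fault has conditional probability $1/(NM)$, the rest is a fixed free path, and $\epsilon_n\le\frac12$. Fewer than $N$ consecutive episodes of this kind lead to $\mathcal A$. Hence a trial is completed without stopping with conditional probability at most $1-p^N$, and the mean number of trials begun is at most $p^{-N}$. This proves (A1) with $T=(N+1)T_0p^{-N}$.

Under (5), a dynamics started late enough in $\underline a$ therefore keeps a strict majority of zeros forever with probability at least $3/4$. The symmetric statement holds for $\underline b$, so weak ergodicity fails. □

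## Appendix

**Lemma A1.** *Let $\mathcal A,\mathcal Q\subset\Omega$ and let $R\ge1$ be an integer. Call a fault or noise event counted if it strikes a configuration outside $\mathcal Q$. Let $D$ be the set reached from $\mathcal A$ by paths with fewer than $R$ counted faults. Suppose there is a constant $T$ such that, from every configuration in $D$ at every time $n$,*

$$\mathrm{Prob}[\text{a counted noise event occurs no later than the next visit to }\mathcal A]\le T\epsilon_n. \tag{A1}$$

*Then the dynamics started in $\mathcal A$ at time $n_0$ ever leaves $D$ with probability at most $T^R\sum_{n\ge n_0}\epsilon_n^R$. Hypothesis (A1) holds when $\mathcal Q=\emptyset$ and $R\le R(\mathcal A)$.*

**Proof.** Suppose the dynamics leaves $D$, and let $n$ be its last time in $\mathcal A$ before the first exit. After time $n$ there are $R$ counted noise events with no intervening visit to $\mathcal A$. After each of the first $R-1$ the configuration is in $D$. For fixed $n$, the strong Markov property and the monotonicity of the noise bound the probability of this by $(T\epsilon_n)^R$. Now sum over $n$.

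For the last assertion, $D$ is finite and closed under moves, and each of its elements has a free path to $\mathcal A$. So the noiseless dynamics makes its next visit to $\mathcal A$ in mean time at most some $T$, uniformly on $D$. Coupling it with (1) up to the first noise event gives (A1). □

**Lemma A2.** *In example 1, consider a stretch of a path in which no site has more than one fault. Suppose that before each step all bits outside a fixed set $S$, with $|S|<N/2$, are 0. Let $A$ be the number of moves (a), and $X^s$ the number of $s$-tokens taken in moves (c). Then*

$$X^1-X^0<12-13^{-N}A.$$

**Proof.** Let $X_i^s$ be the number of $s$-tokens taken by site $i$ in moves (b), let $G_i^s$ be their total weight, and let $O_i^s$ be the number emitted. Put $X_{N+1}^s=X^s$.

The counter $u_i^s$ has range 12 and suffers at most one fault, so $|G_i^s-13O_i^s|\le24$. A slot has capacity one and suffers at most two faults, so $|X_{i+1}^s-O_i^s|\le3$ and $|X_1^s-A|\le3$. Therefore $|X_{i+1}^s-G_i^s/13|\le5$.

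Put $(\lambda_i,\lambda_i')=(\frac2{13},\frac1{13})$ for $i\in S$, and $(\lambda_i,\lambda_i')=(\frac1{13},\frac2{13})$ otherwise. The weights in (b) give

$$X_{i+1}^1\le\lambda_iX_i^1+5,\qquad X_{i+1}^0\ge\lambda_i'X_i^0-5.$$

Iterating, and using $5\sum_{k\ge0}(2/13)^k<6$, we find

$$X^1-X^0<12-13^{-N}A\,\big(2^{N-|S|}-2^{|S|}\big).$$

The last factor is at least 1. □

**Lemma A3.** *The following statements hold for examples 2 and 3.*

1. *On a path with $F$ faults that starts without heads, all but at most $(d+1)F$ heads are sound. This means that the head is born by a move and, as long as it exists, follows a run of the machine in $\mathbb Z^d$, reading the periodically extended data at the times of its visits.*
2. *From any configuration other than $\underline a$ and $\underline b$, all sites can be woken by a free path. When all sites are awake, a newborn head can execute by a free path any run whose tape never exceeds $L$ cells.*

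**Proof.** A head whose cell is overwritten, or is controlled by a site at which a fault occurs, is regarded as destroyed. Just after a fault, start from each of the $d+1$ cells controlled by the faulty site and follow the arrows. Each of these searches ends in at most one head, possibly in the starting cell itself. Mark these heads permanently. This marks at most $(d+1)F$ heads, including all heads created by faults.

We show that unmarked heads are sound. Lift such a head to $\mathbb Z^d$. Call a cell of its tape *attached* if, in the periodically extended configuration, the arrows lead from it along the tape to the head. We prove by induction that the head follows a run and that all attached cells carry the symbols of this run. This is true at birth.

After a fault, no attached cell of an unmarked head is a copy of a cell controlled by the faulty site. Its attached cells are therefore unchanged and were attached before. Moves other than (iii) create no arrows, so they can only detach cells.

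Consider a move (iii) from $x$ to $y$ on the torus. Afterwards every copy of $y$ holds a head, and every copy of $x$ points to a copy of $y$. So a chain of attached cells can contain a changed cell only if our head is the one that moved and this is the cell it just left. If another head moved, the induction hypothesis is thus preserved.

If our head moved, it wrote the correct symbol in the cell it left, and the attached cells behind that one were attached before. If it entered a new cell, there is no tape beyond it. If it entered an old cell, that cell pointed to the head and was therefore attached. The symbol read there is correct, and the attached cells beyond it were also attached before. This completes the induction and proves the first statement.

For the second statement, note that a sleeping neighbour of an awake site can wake up. If all sites are asleep and the configuration is neither $\underline a$ nor $\underline b$, some neighbourhood is neither identically $a$ nor identically $b$, so a first site can wake up. Finally, a directed path with at most $L$ cells projects injectively to the torus, because its coordinate sums are distinct modulo $L$. When only one head moves, its whole tape therefore stays attached, and every step of the run is allowed. □
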